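# How Much Source Data Does It Take to Detect Negative Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we tell whether a source task will help before collecting its data? We study this question for two Gaussian linear regression tasks in dimension $p$, with equal noise levels, sample sizes proportional to $p$, and bounded covariate shift. A learner holds the target data and a small pilot sample from the source. It must decide whether pooling with a full source dataset would lower or raise the test error by a given margin. Without covariate shift, a pilot of constant size suffices. With covariate shift, we prove that for every margin outside a sequence tending to zero, the required size is $\Theta(p^{1-2/k})$, where the integer $k$ is determined by a moment problem. We find the asymptotics of $k$ for small margins and the exact exchange rate between labeled and unlabeled pilot data. Even large effects are hard to foresee. Suppose the singular values of the covariate shift lie in $[1,K]$ and the full source dataset is at least nine times the size of the target dataset. Then $p^{1-3/K}$ pilot samples cannot tell whether pooling halves the test error or doubles it.

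## 1 Introduction

Adding data from a second task can make predictions worse, an effect known as negative transfer. For high-dimensional linear regression, the paper [1] explains this effect by a tradeoff between variance reduction and model shift bias. Its Theorem 3.1 compares two deterministic quantities to find the sign of transfer, and detecting negative transfer is one of its stated applications. Later work has sharpened the formulas [2] and used them to select datasets [3].

These criteria take the population parameters of the source as input. Someone who is deciding whether to acquire the source data does not know those parameters. In this work, we determine how much source data is needed to evaluate such a criterion, by any method.

We use the two-task model of [1] with Gaussian data. A sample from task $i\in\{1,2\}$ is
$$x\sim N(0,\Sigma_i),\qquad y=x^\top\beta_i+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),$$
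with independent noise. Task 1 is the source and task 2 is the target. The full datasets $(X_i,Y_i)$ have sizes $n_i=\lfloor\rho_ip\rfloor$, for constants $\rho_1,\rho_2>1$. The covariate shift matrix is $M=\Sigma_1^{1/2}\Sigma_2^{-1/2}$, and the eigenvalues of $M^\top M$ lie in a fixed interval $[a,b]\subset(0,\infty)$. We compare least squares on the target alone, $\hat\beta^{\rm STL}$, with the hard parameter sharing estimator
$$\hat\beta^{\rm MTL}=\arg\min_\beta\ \|X_1\beta-Y_1\|^2+\|X_2\beta-Y_2\|^2 .$$
This is the estimator studied in [2], and the one to which [1] reduces its isotropic examples (equation (B.6) there). Appendix C.2 treats trained output heads.

**Main results.** We identify what a sublinear pilot sample reveals about transfer. It reveals finitely many moments of two spectral measures, and we determine how many of each (Theorem 3.1). The lower bound holds even when the target distribution is known. The matching detector knows none of the parameters $\Sigma_i,\beta_i,\sigma$. Section 4 draws three consequences.

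- First, suppose that pooling is promised to change the test error by a factor of at least $e^\gamma$. Outside a sequence of margins tending to zero, the optimal size of a labeled pilot is $\Theta(p^{1-2/k})$ for an integer $k$. If $a<b$, the exponent is $1-(\xi+o(1))/\log(1/\gamma)$ as $\gamma\to0$, with an explicit constant $\xi$.
- Second, unlabeled source data can replace some labels. In the range stated in Proposition 4.4, the threshold for $m$ labels among $N$ covariates is $m^2N^{\ell-2}\asymp p^{\ell-1}$, for an integer $\ell$.
- Finally, take $[a,b]=[1,K^2]$ and $\rho_1\ge9\rho_2$. Distinguishing a halved error from a doubled error takes $p^{1-\Theta(1/K)}$ samples for large $K$.

Thus no refinement of the criterion in [1] can be evaluated for all bounded covariate shifts from $p^{0.99}$ source samples.

## 2 Preliminaries

The test error is $te(\hat\beta)=\mathbb E_\varepsilon\|\Sigma_2^{1/2}(\hat\beta-\beta_2)\|^2$, where the expectation is over the label noise. Put
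$$\Lambda=M^\top M,\qquad d=\Sigma_2^{1/2}(\beta_1-\beta_2)/\sigma .$$
If $(\lambda_i,v_i)$ are the eigenpairs of $\Lambda$, the *profile* of the instance is the pair
$$\mu=\frac1p\sum_i\delta_{\lambda_i},\qquad \nu=\sum_i\langle d,v_i\rangle^2\delta_{\lambda_i}.$$
More generally, a profile $P=(\mu,\nu)$ consists of a probability measure and a finite positive measure on $[a,b]$. We write $\mu_j,\nu_j$ for their $j$-th moments and $|\nu|$ for the mass of $\nu$.

Let $h=\rho_2-1$, $\phi_t(\lambda)=t\lambda/(1+t\lambda)$ and $g(t)=\int\phi_t\,d\mu$. Let $t=t(\mu)$ be the unique positive solution of
$$t\,(h+g(t))+g(t)=\rho_1. \tag{2.1}$$
With $g$ and its derivative $g'$ evaluated at this point, and with $u=h+g$, define
$$\Gamma(P)=V(\mu)+\int\psi_\mu\,d\nu,\qquad V(\mu)=\frac{h(1-g)}{u},\qquad \psi_\mu=\frac{h\rho_2\,(u\phi_t^2+g'\phi_t)}{u\,(u+(1+t)g')}. \tag{2.2}$$
The two terms are the variance and the model shift bias, relative to single-task learning.

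**Lemma 2.1.** *Along any sequence of instances, $te(\hat\beta^{\rm MTL})/te(\hat\beta^{\rm STL})=(1+o_{\mathbb P}(1))\,\Gamma(P)$.*

Formulas of this kind are known in greater generality [3]. We derive this form in Appendix C.1. Note that $(\rho_1-1)/\rho_2\le t\le\rho_1/h$. Hence $V<1$, both $V$ and $\psi_\mu$ are bounded below by positive constants, and $\Gamma$ is continuous under weak convergence.

**The detection problem.** Fix a margin $\gamma>0$. An instance or profile is *positive* if $\Gamma\le e^{-\gamma}$ and *negative* if $\Gamma\ge e^\gamma$. A detector knows $a,b,\rho_1,\rho_2,\gamma$. It receives the full target dataset and $N$ independent source covariates, of which the first $m$ are labeled. Its *error* is its largest failure probability on a positive instance plus its largest failure probability on a negative instance. Random guessing has error $1$.

**Notations.** Unless stated otherwise, constants $c,C$ may depend on $a,b,\rho_1,\rho_2,\gamma$ and the moment orders, but not on $p,m,N$. The total variation distance is denoted by $\mathrm{TV}$.

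## 3 A Technical Tool to Quantify the Information in a Pilot Sample

Two profiles *agree to order $(k,\ell)$* if they have the same $\mu_1,\dots,\mu_k$ and the same $\nu_1,\dots,\nu_\ell$. The masses $|\nu|$ need not agree. Define
$$\gamma_{k,\ell}=\sup\Big\{\min\big(-\log\Gamma(P),\ \log\Gamma(P')\big):\ P,P'\text{ agree to order }(k,\ell)\Big\}.$$
This is the largest margin that these moments leave unresolved. It does not depend on $p$, and it is nonincreasing in both indices. We measure the strength of a pilot by
$$U_k=p\Big(\frac Np\Big)^{k/2},\qquad L_1=\sqrt m,\qquad L_\ell=\frac m{\sqrt p}\Big(\frac Np\Big)^{(\ell-2)/2}\quad(\ell\ge2).$$

**Theorem 3.1.** *Fix integers $k\ge\ell\ge1$, and let $1\le m\le N=o(p)$.*

*(i) If $\gamma<\gamma_{k,\ell}$, every detector has error at least*
$$1-C(U_{k+1}+L_{\ell+1})-o(1).$$
*This holds even if $\Sigma_2,\beta_2,\sigma$ are fixed arbitrarily and known to the detector.*

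*(ii) If $\gamma>\gamma_{k,\ell}$, some detector has error at most*
$$C(U_k^{-2}+L_\ell^{-2})+o(1).$$

In words, the pilot reveals $\mu_k$ when $U_k$ becomes large and reveals $\nu_\ell$ when $L_\ell$ becomes large. Nothing else in it helps in the worst case.

For the lower bound, we draw the eigenvalues and the coordinates of the model shift independently, and we exchange one coordinate at a time between two priors. A small block of equal eigenvalues hides the direction being exchanged. Each exchange then reduces to a rank-one model, whose likelihood ratios have an explicit inner product.

One further step is needed to get the dependence on $m$ right. An exchange alters the variance of the labels, which would cost about $\sqrt m\,(N/p)^{\ell/2}$ in total. This is much larger than $L_{\ell+1}$ when $N\gg m$. We remove the term by letting the noise absorb every change in label variance, and we pay for this modification only once.

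For the upper bound, we whiten the pilot with the target sample covariance and subtract the target least squares fit. Neither estimate is consistent, because $n_2/p$ is bounded. However, the resulting distortion of the moments is triangular, so it can be inverted without estimating any higher moment. Both proofs are in Appendix A.

## 4 Theoretical Implications

### 4.1 The Cost of Detecting Negative Transfer

Let $n^\star(\gamma)$ be the smallest size of a fully labeled pilot for which some detector has error at most $1/3$. For $k\ge2$, write $\gamma_k=\gamma_{k,\lfloor k/2\rfloor}$.

**Proposition 4.1.** *If $\gamma>\gamma_2$, then $n^\star(\gamma)=O(1)$. If $k\ge3$ and $\gamma_k<\gamma<\gamma_{k-1}$, then*
$$n^\star(\gamma)=\Theta\big(p^{1-2/k}\big).$$

When $a=b$, the number $\nu_1$ determines the profile, so $\gamma_2=0$. In particular, a constant pilot suffices in the isotropic model of [1] with equal noise levels. Any interval of positive length changes this conclusion for small margins.

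**Small margins.** Let $\bar t=t(\delta_a)$. For $a<b$, define $\xi>0$ by
$$\tanh\frac\xi2=\sqrt{\frac{1+\bar t a}{1+\bar t b}}.$$
When $a=1$, we have $\bar t=\rho_1/\rho_2$.

**Proposition 4.2.** *Let $a<b$. Then $\log(1/\gamma_{k,\ell})=(\xi+o(1))\ell$ as $\ell\to\infty$, uniformly over $k\ge\ell$. Consequently, Proposition 4.1 covers every $\gamma>0$ outside the sequence $(\gamma_k)$, and its exponent satisfies*
$$1-\frac2k=1-\frac{\xi+o(1)}{\log(1/\gamma)}\qquad\text{as }\gamma\to0.$$

It follows that infinitely many exponents occur. We do not claim that every interval $(\gamma_k,\gamma_{k-1})$ is nonempty, and we do not settle the endpoints $\gamma=\gamma_k$.

**Large margins.** The next example shows that the difficulty persists when the two estimators are far from tied.

**Proposition 4.3.** *Let $[a,b]=[1,K^2]$ with $K\ge3$, let $\rho_1\ge9\rho_2$, and let $\gamma=\log2$. With $O(p^{1-3/K})$ labeled pilot samples, the error of every detector is at least $1-o(1)$. Conversely, there is $c>0$, depending only on $\rho_1,\rho_2$, such that $p^{1-c/K}$ labeled samples give error $o(1)$.*

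### 4.2 Labeled Data Efficiency

Source covariates are often cheaper than source labels. Theorem 3.1 gives the exchange rate between them.

**Proposition 4.4.** *Let $N=\lfloor p^\alpha\rfloor$, where $0<\alpha<1$ and $2/(1-\alpha)$ is not an integer. Put $k=\lfloor2/(1-\alpha)\rfloor$.*

- *If $2\le\ell\le k/2$ and $\gamma_{k,\ell}<\gamma<\gamma_{k,\ell-1}$, the number of labels needed for error at most $1/3$ is*
$$\Theta\big(\sqrt p\,(p/N)^{(\ell-2)/2}\big).$$
- *If $\gamma<\gamma_k$, every detector has error at least $1-o(1)$, even when all $N$ samples are labeled.*

The proofs for this section are in Appendix B.

## 5 Related Work

**Transfer criteria.** The risk of hard parameter sharing is analyzed in [1, 2]. Kovačević et al. [3] give deterministic equivalents under both covariate and model shift, and use population quantities to decide whether external data are worth acquiring. Obst et al. [4] and Cherkaoui et al. [5] propose data-driven rules for deciding when to transfer. Our question is the minimum amount of source data that any such decision requires.

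**Estimation from sublinear samples.** The closest work is by Kong and Valiant. In [6] they estimate the $k$-th spectral moment of a covariance from $O(p^{1-2/k})$ samples. The matching lower bound there, taken from Li, Nguyen and Woodruff [7], concerns multiplicative estimation with no restriction on the spectrum. In [8] they estimate the moments $\beta^\top\Sigma^j\beta$. For well-conditioned covariances, they show that estimating the noise variance to accuracy $\epsilon$ takes $p^{1-\Theta(1/\log(1/\epsilon))}$ labeled samples.

Our moment estimators are batched versions of theirs. The plan of matching moments and exchanging eigenvalues one at a time also comes from this line of work. Moment matching and likelihood ratio inner products are standard lower bound tools [9, 10], and [11] is a recent use of moment matching in matrix sketching.

Our contribution is the lower bound for transfer and its sharpness. It treats two measures jointly on a bounded spectrum, allows $m\ne N$, and matches the upper bound up to a constant factor in the sample size at a fixed margin.

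## A Supplementary Materials for the Technical Results

We use two results from random matrix theory. The first is the standard fact that, for a standard Gaussian $\lfloor\rho p\rfloor\times p$ matrix $Z$ with $\rho>1$, the spectrum of $Z^\top Z/p$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. The second is [12, Propositions 3 and 5], evaluated on the negative real axis.

**Fact A.1.** *Let $C_i$ be one or two positive semidefinite matrices of bounded norm, of dimension $p$ or $p+1$. Let $S$ be the sum of $xx^\top/p$ over independent vectors $x$, of which $n_i$ have law $N(0,C_i)$. For each fixed $s>0$ there are deterministic $\alpha_i>0$ satisfying*
$$Q=\Big(s+\sum_i\alpha_iC_i\Big)^{-1},\qquad \alpha_i\Big(1+\frac1p\operatorname{Tr}C_iQ\Big)=\frac{n_i}p,$$
*such that the normalized trace of $(S+s)^{-1}-Q$, and its quadratic forms at bounded deterministic vectors, tend to zero in probability.*

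### A.1 Exchanging One Direction

Fix $\eta,\lambda_0\in(0,1]$ and $C_0>0$, and let $q\ge\eta p$. For $\theta=(\lambda,\kappa)$ with $\lambda\in[\lambda_0,1]$ and $\kappa^2\le C_0/p$, define a law $\mathbb P_\theta$ as follows. Draw $v$ uniformly from the unit sphere of $\mathbb R^q$. Given $v$, draw $N$ independent pairs
$$(x,y)\sim N(0,I+E),\qquad E=\begin{pmatrix}(\lambda-1)vv^\top&\kappa v\\ \kappa v^\top&0\end{pmatrix},$$
and erase the last $N-m$ labels.

**Lemma A.2.** *Let $\pi,\pi'$ be laws of $\theta$ with the same $\mathbb E\lambda^j$ for $0\le j\le k$ and the same $\mathbb E\kappa^2\lambda^j$ for $0\le j\le\ell-2$. If $1\le m\le N=o(p)$, then for large $p$,*
$$p\cdot\mathrm{TV}\Big(\int\mathbb P_\theta\,d\pi,\int\mathbb P_\theta\,d\pi'\Big)\le C\Big(U_{k+1}+L_{\ell+1}+\frac{m^2}{p^2}\Big),$$
*where $C$ depends only on $\eta,\lambda_0,C_0,k,\ell$.*

*Proof.* **Step 1: the inner product.** Let $\mathcal L_\theta$ be the density of $\mathbb P_\theta$ with respect to the standard Gaussian law. For large $p$ we have $\|E\|<1$. By Gaussian integration, the densities of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$.

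Put
$$r=\langle v,v'\rangle,\qquad z=\kappa\kappa'r,\qquad \omega=(1-\lambda)(1-\lambda')r^2.$$
The nonzero eigenvalues of $EE'$ are those of
$$\begin{pmatrix}(\lambda-1)r&\kappa\\ \kappa r&0\end{pmatrix}\begin{pmatrix}(\lambda'-1)r&\kappa'\\ \kappa' r&0\end{pmatrix},$$
which has trace $\omega+2z$ and determinant $z^2$. Thus $\det(I-EE')=(1-z)^2-\omega$. For an unlabeled sample the corresponding determinant is $1-\omega$. Therefore $\langle\mathcal L_\theta,\mathcal L_{\theta'}\rangle=\mathbb E_rF$, where
$$F=(1-\omega)^{-N/2}\Big(1-\frac{2z-z^2}{1-\omega}\Big)^{-m/2}.$$
With $\Delta=\pi-\pi'$, the Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}^2\le\iint\mathbb E_rF\ d\Delta(\theta)\,d\Delta(\theta'). \tag{A.1}$$

**Step 2: a tail bound.** Let $(x)_j$ be the rising factorial, $e_j=(N/2+2)_j/j!$ and $\vartheta=(1-\lambda_0/2)^2<1$. Since $\mathbb Er^{2j}=(1/2)_j/(q/2)_j$, for $i\in\{0,1,2\}$ we have
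$$e_j\,\mathbb Er^{2j+2i}\le\Big(\frac{2j+3}q\Big)^i\,\frac{(N/2+2)_j}{(q/2)_j}.$$
The last ratio is nonincreasing in $j$ once $N+4\le q$. Hence, for each fixed $J\ge0$,
$$\sum_{j\ge J}e_j\vartheta^j\,\mathbb Er^{2j+2i}\le Cp^{-i}(N/p)^J. \tag{A.2}$$

**Step 3: expansion in $z$.** Expand $F$ to third order in $z$, keeping $\omega$ fixed. The terms of orders one and three are odd in $r$, so they have mean zero.

The term of order zero contributes
$$\sum_j\frac{(N/2)_j}{j!}\,\mathbb Er^{2j}\Big(\int(1-\lambda)^j\,d\Delta\Big)^2$$
to (A.1). The summands with $j\le k$ vanish. By (A.2), the sum is at most $C(N/p)^{k+1}$.

The coefficient of $z^2$ is
$$\frac{m(m+2)}2(1-\omega)^{-N/2-2}-\frac m2(1-\omega)^{-N/2-1}.$$
Its coefficient of $\omega^j$ lies in $[0,2m^2e_j]$. This term therefore contributes at most
$$2m^2\sum_je_j\,\mathbb Er^{2j+2}\Big(\int\kappa^2(1-\lambda)^j\,d\Delta\Big)^2.$$
The summands with $j\le\ell-2$ vanish, and the other squared integrals are at most $C\vartheta^j/p^2$. By (A.2), the contribution is at most $Cm^2p^{-3}(N/p)^{\ell-1}$.

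Finally, $|z|\le C_0/p$, $m\le p$ and $\omega\le\vartheta$. In this range the fourth $z$-derivative of the second factor of $F$ is $O(m^4)$. The Taylor remainder is therefore at most $Cm^4p^{-4}r^4(1-\vartheta r^2)^{-N/2}$ in absolute value. Its mean is at most $Cm^4p^{-6}$ by (A.2). Add the three bounds, take square roots and multiply by $p$. ∎

### A.2 Proof of Theorem 3.1(i)

Since the target parameters are known, we may transform the data so that $\Sigma_2=I$, $\beta_2=0$ and $\sigma=1$. The target sample then carries no information about the source.

**Step 1: two priors.** Choose profiles $(\mu,\nu)$ and $(\mu',\nu')$ that agree to order $(k,\ell)$ and satisfy $\Gamma(\mu,\nu)<e^{-\gamma}$ and $\Gamma(\mu',\nu')>e^\gamma$. Since $V<1$, we have $\nu'\ne0$. For a small constant $\eta>0$, put
$$\mu^\eta=(1-\eta)\mu+\eta\,\frac{\nu+\nu'}{|\nu+\nu'|},\qquad w=\frac1{1-\eta}\frac{d\nu}{d\mu^\eta}.$$
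The function $w$ is bounded.

Let $n=\lfloor(1-\eta)p\rfloor$. For $i\le n$, draw $\lambda_i$ independently from $\mu^\eta$ and set $d_i=\sqrt{w(\lambda_i)/p}$. For the remaining *reserve* coordinates, set $\lambda_i=b$ and $d_i=0$. With an independent Haar orthogonal matrix $O$, take
$$\Sigma_1=O\operatorname{diag}(\lambda_i)O^\top,\qquad \beta_1=O(d_1,\dots,d_p)^\top.$$
By the law of large numbers, the profile converges in probability to $((1-\eta)\mu^\eta+\eta\delta_b,\nu)$. If $\eta$ is small enough, continuity of $\Gamma$ shows that the instance is positive with probability $1-o(1)$. The same construction applied to $(\mu',\nu')$ gives a negative instance with probability $1-o(1)$. It remains to bound the total variation distance between the two laws of the pilot.

Rescale the covariates so that $b=1$, adjusting $d$ to leave the labels unchanged. Let $\kappa_i=\lambda_id_i$, and let $\pi,\pi'$ be the two laws of $\theta_i=(\lambda_i,\kappa_i)$. Then $\kappa_i^2\le C/p$. Moreover, $\pi$ and $\pi'$ have the same
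$$\mathbb E\lambda^j\quad(0\le j\le k),\qquad \mathbb E\kappa^2\lambda^j\quad(-1\le j\le\ell-2). \tag{A.3}$$
Indeed, the second expectation is a fixed multiple of $\nu_{j+2}$.

Write the pilot as $(XO^\top,y)$, where the columns of $X$ are independent given the $\theta_i$. The conditional law of $XO^\top$ given $(X,y)$ depends only on $XX^\top$. So it suffices to compare the laws of $(XX^\top,y)$.

**Step 2: fixing the label variance.** Given the $\theta_i$, each label has variance $1+T$, where $T=\sum_{i\le n}\kappa_i^2/\lambda_i$. By (A.3) with $j=-1$, the mean $\bar T$ is the same whichever of $\pi,\pi'$ is used for each coordinate. Also $\operatorname{Var}T=O(1/p)$.

Change the noise variance from $1$ to $\max(1+\bar T-T,\,1/4)$. Given $X$ and the $\theta_i$, the Kullback–Leibler divergence between the new and old laws of $y$ is at most $Cm(T-\bar T)^2$. By Pinsker's inequality, the change costs $O(\sqrt{m/p})=o(1)$ in total variation under either prior. We now work in the modified model.

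**Step 3: exchanging coordinates.** Replace the law of $\theta_i$ by $\pi'$, successively for $i=1,\dots,n$. At step $i$, condition on all the other $\theta_j$ and put
$$\tau=1+\bar T-\sum_{j\ne i}\kappa_j^2/\lambda_j.$$
By Hoeffding's inequality, $\tau\ge1/2$ except with probability $e^{-cp}$. On this event, for large $p$, the noise variance is $\tau-\kappa_i^2/\lambda_i$.

Let $X^{(i)}$ consist of column $i$ and the reserve columns. It has $q=p-n+1\ge\eta p$ columns. Let $y^{(i)}$ be the contribution of column $i$ to the labels, plus the noise. Each entry of $y^{(i)}$ has variance $\tau$, whatever the value of $\theta_i$.

The pair $(XX^\top,y)$ is obtained from $(X^{(i)}X^{(i)\top},y^{(i)})$ by adding an independent term whose law does not involve $\theta_i$. Multiplying $X^{(i)}$ on the right by a Haar orthogonal matrix leaves its Gram matrix unchanged. After this rotation, $(X^{(i)},y^{(i)}/\sqrt\tau)$ has law $\mathbb P_{(\lambda_i,\kappa_i/\sqrt\tau)}$ given $\theta_i$.

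By (A.3), Lemma A.2 and the data processing inequality, step $i$ costs at most
$$\frac Cp\Big(U_{k+1}+L_{\ell+1}+\frac{m^2}{p^2}\Big)+e^{-cp}.$$
Summing over $i$ and adding the cost of Step 2 gives $\mathrm{TV}\le C(U_{k+1}+L_{\ell+1})+o(1)$. Every detector has error at least $1-\mathrm{TV}-o(1)$. ∎

### A.3 Proof of Theorem 3.1(ii)

Since $L_\ell^{-2}\ge1/m$, we may assume $m\ge4k$ by enlarging $C$. Let $A_2=X_2^\top X_2/p$, and let $\hat\sigma^2$ be the usual unbiased residual variance of the target fit. Transform the pilot to
$$\tilde x=A_2^{-1/2}x,\qquad \tilde y=y-x^\top\hat\beta^{\rm STL}.$$
The statistics below use only inner products between the $\tilde x$ and the ratios $\tilde y/\hat\sigma$. We may therefore analyze them with $\Sigma_2=I$ and $\sigma=1$. Then $\Sigma_1=\Lambda$, $\beta_1-\beta_2=d$, and $\hat\sigma\to1$ in probability. In Steps 1 and 2 we assume $\|d\|\le R$ for a constant $R$.

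**Step 1: estimating distorted moments.** Condition on the target data. The transformed pilot follows a Gaussian linear model with covariance and parameter
$$\tilde\Lambda=A_2^{-1/2}\Lambda A_2^{-1/2},\qquad \tilde d=A_2^{1/2}d-\zeta,\qquad \zeta=A_2^{1/2}(\hat\beta^{\rm STL}-\beta_2).$$
Unconditionally, $\zeta\sim N(0,I/p)$ is independent of $A_2$. We work on the event, of probability $1-o(1)$, that $\|\tilde\Lambda\|$ and $\|\tilde d\|$ are bounded by suitable constants.

Form two labeled batches of size $\lfloor m/4\rfloor$ and $k$ further batches of size $\lfloor N/(2k)\rfloor$, all disjoint. Let $v_1,v_2$ be the averages of $\tilde y\tilde x$ over the first two. Let $S_1,\dots,S_k$ be the averages of $\tilde x\tilde x^\top$ over the others. Gaussian fourth moments give, for any fixed matrix $H$ and vector $z$,
$$\operatorname{Var}\operatorname{Tr}(S_iH)\le\frac CN\|H\|_F^2,\qquad \mathbb E\|S_iz\|^2\le\frac{Cp}N\|z\|^2,$$
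$$\operatorname{Var}(z^\top v_i)\le\frac Cm\|z\|^2,\qquad \mathbb E\|v_i\|^2\le\frac{Cp}m.$$

The statistic $\hat\mu_j=p^{-1}\operatorname{Tr}(S_1\cdots S_j)$ has mean $\tilde\mu_j:=p^{-1}\operatorname{Tr}\tilde\Lambda^j$. The Efron–Stein inequality, applied to the batches, gives
$$\operatorname{Var}\hat\mu_j\le\frac C{p^2N}\cdot p\Big(\frac pN\Big)^{j-1}=CU_j^{-2}.$$

For $j\ge2$, the statistic $v_1^\top S_1\cdots S_{j-2}v_2$ has mean $\tilde d^\top\tilde\Lambda^j\tilde d$. In the Efron–Stein bound, an end factor and an interior factor contribute at most
$$\frac Cm\cdot\frac pm\Big(\frac pN\Big)^{j-2}\qquad\text{and}\qquad\frac CN\Big(\frac pm\Big)^2\Big(\frac pN\Big)^{j-3},$$
respectively. Both equal $CL_j^{-2}$. For $j=1$, the average $\overline{\tilde y^2}$ over the labeled samples has mean $1+\tilde d^\top\tilde\Lambda\tilde d$ and variance $O(1/m)$.

Put $\tilde\nu_j=d^\top\Lambda(A_2^{-1}\Lambda)^{j-1}d$. Since $\zeta$ is an independent isotropic Gaussian vector,
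$$\tilde d^\top\tilde\Lambda^j\tilde d=\tilde\nu_j+\tilde\mu_j+O_{\mathbb P}(p^{-1/2}).$$
We therefore define
$$\hat\nu_1=\hat\sigma^{-2}\,\overline{\tilde y^2}-1-\hat\mu_1,\qquad \hat\nu_j=\hat\sigma^{-2}v_1^\top S_1\cdots S_{j-2}v_2-\hat\mu_j\quad(2\le j\le\ell).$$
For any fixed tolerance, Chebyshev's inequality shows that all $\hat\mu_j,\hat\nu_j$ are within that tolerance of $\tilde\mu_j,\tilde\nu_j$, except with probability $C(U_k^{-2}+L_\ell^{-2})+o(1)$.

**Step 2: removing the distortion.** We claim that there is a polynomial map $\Pi$, depending only on $h,k,\ell$, such that
$$\Pi(\tilde\mu_1,\dots,\tilde\mu_k,\tilde\nu_1,\dots,\tilde\nu_\ell)=(\mu_1,\dots,\mu_k,\nu_1,\dots,\nu_\ell)+o_{\mathbb P}(1) \tag{A.4}$$
uniformly over instances with $\|d\|\le R$. By compactness, it suffices to consider sequences whose profiles converge to some $(\mu,\nu)$.

Define the following functions, with their Taylor series at zero:
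$$G(s)=\frac sp\operatorname{Tr}\Lambda(A_2+s\Lambda)^{-1}=\sum_{j\ge1}(-1)^{j-1}\tilde\mu_js^j,$$
$$F(s)=s\,d^\top\Lambda(A_2+s\Lambda)^{-1}\Lambda d=\sum_{j\ge1}(-1)^{j-1}\tilde\nu_{j+1}s^j.$$
Apply Fact A.1 to $\Lambda^{-1/2}A_2\Lambda^{-1/2}$, with the single covariance $\Lambda^{-1}$. The limiting fixed point equation is $\alpha=h+g(s/\alpha)$. Hence, for each $s>0$, in probability,
$$G(s)\to g(t),\qquad F(s)\to f(t):=\int\lambda\phi_t\,d\nu,\qquad\text{where } t\,(h+g(t))=s.$$
With probability $1-o(1)$, $F$ and $G$ are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Vitali's theorem, applied along almost surely convergent subsequences, shows that their Taylor coefficients at zero converge as well.

The limits $G_\infty,F_\infty$ satisfy $t=s/(h+G_\infty(s))$. Invert this power series to obtain $s(t)$. Its coefficients through order $j$ are polynomials in those of $G_\infty$ through order $j-1$. Now compare coefficients in
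$$\sum_{j\ge1}(-1)^{j-1}\mu_jt^j=G_\infty(s(t)),\qquad \sum_{j\ge1}(-1)^{j-1}\nu_{j+1}t^j=F_\infty(s(t)).$$
Together with $\nu_1=\tilde\nu_1$ and $\ell\le k$, this defines $\Pi$ and proves (A.4).

**Step 3: the decision.** Let $\mathcal K_+$ and $\mathcal K_-$ be the sets of moment vectors of positive and negative profiles. Since $\Gamma\ge c|\nu|$, the set $\mathcal K_+$ is compact. We may assume it is nonempty, as otherwise the problem is trivial. Since $|\nu|\le\nu_1/a$, the set $\mathcal K_-$ is closed. The two sets are disjoint because $\gamma>\gamma_{k,\ell}$, so they are at distance $2\epsilon>0$.

The detector reports positive transfer exactly when $\Pi(\hat\mu,\hat\nu)$ is at distance less than $\epsilon$ from $\mathcal K_+$. Steps 1 and 2 give the required error bound for $\|d\|\le R$.

Suppose now that $\|d\|>R$. With probability $1-o(1)$, the conditional variance of $\tilde y$ is at least $a(R-C)^2$, where $C$ does not depend on $R$. The average $\overline{\tilde y^2}$ exceeds half of this variance with probability at least $1-8/m$. The bounds on $\hat\sigma$ and $\hat\mu_1$ do not involve $d$. For $R$ large enough, $\hat\nu_1$ therefore exceeds every value of $\nu_1$ in $\mathcal K_+$ by more than $\epsilon$, except with probability $C/m+o(1)$. Since $\Pi$ preserves this coordinate, the detector reports negative transfer. This is correct, because $\Gamma\ge cR^2\ge e^\gamma$. ∎

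## B Supplementary Materials for the Theoretical Implications

### B.1 Proofs for Section 4.1

*Proof of Proposition 4.1.* When $m=N$, we have $L_j=\sqrt{U_{2j}}$, and $U_j$ is nonincreasing in $j$. If $\gamma>\gamma_k$, Theorem 3.1(ii) at order $(k,\lfloor k/2\rfloor)$ gives error at most $C(U_k^{-2}+U_k^{-1})+o(1)$. If $\gamma<\gamma_{k-1}$, part (i) at order $(k-1,\lfloor(k-1)/2\rfloor)$ gives error at least $1-C(U_k+\sqrt{U_k})-o(1)$. Finally, $U_k=(N/p^{1-2/k})^{k/2}$. The first assertion is the upper bound for $k=2$. ∎

For the next two proofs, parametrize $[a,b]$ by $\lambda(\theta)=\frac{a+b}2-\frac{b-a}2\cos\theta$. For $z\ge0$, set
$$D(z)=\sqrt{(a+z)(b+z)},\qquad \cosh\xi(z)=\frac{a+b+2z}{b-a}.$$
Then $\tanh^2(\xi(z)/2)=(a+z)/(b+z)$ and $d\xi/dz=1/D$. In particular, the constant $\xi$ of Section 4 is $\xi(1/\bar t)$. The Poisson kernel gives
$$\frac1{\lambda(\theta)+z}=\frac1{D(z)}\sum_{j\in\mathbb Z}e^{-|j|\xi(z)}e^{\mathrm ij\theta}. \tag{B.1}$$

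*Proof of Proposition 4.2.* **The upper bound on $\gamma_{k,\ell}$.** Since $g(t)\ge\phi_t(a)$, every solution of (2.1) lies in $J=[(\rho_1-1)/\rho_2,\bar t]$. Fix $0<\xi_1<\xi$. Consider the ellipse with foci $a,b$ and semi-major axis $\frac{b-a}2\cosh\xi_1$. For $t\in J$, the functions
$$\phi_t,\qquad\partial_t\phi_t,\qquad\phi_t/\lambda,\qquad\phi_t^2/\lambda$$
are analytic and uniformly bounded inside it, because their only pole is $-1/t\le-1/\bar t$. By Bernstein's theorem [13, Theorem 8.2], each is within $O(\epsilon)$ of a polynomial of degree at most $\ell-1$ on $[a,b]$, where $\epsilon=e^{-\xi_1\ell}$.

Let $P,P'$ agree to order $(k,\ell)$, with $\Gamma(P)\le1$. Then $|\nu|\le C$ and $|\nu'|\le(b/a)|\nu|$. Hence the quantities
$$g(t),\qquad g'(t),\qquad\int\phi_t\,d\nu,\qquad\int\phi_t^2\,d\nu \tag{B.2}$$
differ between the two profiles by $O(\epsilon)$, uniformly on $J$. The left side of (2.1) has derivative at least $h$, so the two solutions also differ by $O(\epsilon)$. The quantities (B.2) are Lipschitz in $t$, and (2.2) gives $\Gamma(P')\le1+O(\epsilon)$. Thus $\gamma_{k,\ell}\le Ce^{-\xi_1\ell}$, with $C$ independent of $k,\ell$.

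**The lower bound on $\gamma_{k,\ell}$.** Take $\mu=\delta_a$ in both profiles. Let $\nu^\pm$ be the image under $\theta\mapsto\lambda(\theta)$ of the measure
$$c_0\,\frac{1\pm\cos\ell\theta}{\pi\lambda(\theta)}\,d\theta\qquad\text{on }[0,\pi].$$
The two profiles agree to order $(k,\ell)$ for every $k$, because $\lambda(\theta)^{j-1}$ is orthogonal to $\cos\ell\theta$ for $1\le j\le\ell$. Since $V<1$, we can choose $c_0>0$, independently of $\ell$, so that their values of $\Gamma$ average to $1$.

With $z=1/\bar t$, formula (2.2) gives
$$\frac{\psi_\mu(\lambda)}\lambda=\frac{c_1}{\lambda+z}-\frac{c_2}{(\lambda+z)^2},\qquad c_1,c_2>0.$$
By (B.1) and its derivative in $z$,
$$\frac1\pi\int_0^\pi\frac{\psi_\mu(\lambda(\theta))}{\lambda(\theta)}\cos\ell\theta\,d\theta=\Big(\frac{c_1}{D(z)}-\frac{c_2(\ell+D'(z))}{D(z)^2}\Big)e^{-\xi\ell}.$$
The two values of $\Gamma$ are therefore $1\mp\epsilon_\ell$, with $\epsilon_\ell\asymp\ell e^{-\xi\ell}$ for large $\ell$. Hence $\gamma_{k,\ell}\ge\log(1+\epsilon_\ell)$.

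Letting $\xi_1\uparrow\xi$ proves the first assertion. It implies $\log(1/\gamma_k)=(\xi/2+o(1))k$, which gives the second. ∎

*Proof of Proposition 4.3.* **The lower bound.** Take $\mu=\delta_1$. Then $t=\rho_1/\rho_2\ge9$ and $u+(1+t)g'=\rho_2$. Formula (2.2) becomes
$$V=\frac h{h+\rho_1}\le0.1,\qquad \frac{\psi_\mu}h=\phi_t^2+\frac{\phi_t}{(1+t)(h+\rho_1)}\in[0.81,\,1.02].$$

Let $\ell=\lfloor K/3\rfloor$. For $i\in\{0,1\}$, let $w_i$ put mass $1/\ell$ at each point $\lambda((2j+i)\pi/\ell)$, $0\le j<\ell$, counted with multiplicity. Both sets of angles average $\cos n\theta$ to zero for $1\le n<\ell$. So $w_0$ and $w_1$ have the same moments through degree $\ell-1$. By (B.1), with $\xi_0=\xi(0)$,
$$\int\frac{dw_0}\lambda=\frac1K\coth\frac{\ell\xi_0}2,\qquad\int\frac{dw_1}\lambda=\frac1K\tanh\frac{\ell\xi_0}2.$$
Since $\tanh(\ell\xi_0/2)\le\ell\tanh(\xi_0/2)=\ell/K\le1/3$, the first integral is at least nine times the second.

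Set $\nu^{(i)}=c_0w_i/\lambda$, with $c_0$ chosen so that $h|\nu^{(0)}|=3$. The two profiles agree to order $(k,\ell)$ for every $k$, and
$$\Gamma(\mu,\nu^{(0)})\ge2.43,\qquad\Gamma(\mu,\nu^{(1)})\le0.1+1.02/3=0.44.$$
Thus $\gamma_{2\ell+1,\ell}>\log2$. Theorem 3.1(i) gives error at least $1-o(1)$ whenever $m=N=o(p^{1-1/(\ell+1)})$. This includes $N=O(p^{1-3/K})$, because $\ell+1>K/3$.

**The upper bound.** In this part, constants depend only on $\rho_1,\rho_2$. Note that $J=[(\rho_1-1)/\rho_2,\rho_1/\rho_2]$ does not depend on $K$. For $t\in J$, let $R$ be the degree $n$ Chebyshev polynomial of $[1,K^2]$, normalized by $R(-1/t)=1$. On that interval,
$$|R|\le\frac1{\cosh n\xi_0}\le\epsilon:=2e^{-2n/K}.$$
The polynomial $(1-R(\lambda))/(\lambda+1/t)$ has degree $n-1$ and approximates $1/(\lambda+1/t)$ with relative error at most $\epsilon$. Therefore, for small $\epsilon$, each of $\phi_t$, $\phi_t^2$ and $\partial_t\phi_t$ is approximated with relative error $O(\epsilon)$ by a polynomial of degree at most $2n$ with no constant term.

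Take two profiles that agree to order $(4n,2n)$. The quantities (B.2) agree up to factors $1+O(\epsilon)$, uniformly on $J$. As before, the solutions of (2.1) differ by $O(\epsilon)$. The logarithmic $t$-derivatives of $\phi_t$, $\phi_t^2$ and $\partial_t\phi_t$ are at most $2/t$ in absolute value. So the quantities (B.2) still agree up to factors $1+O(\epsilon)$ when evaluated at the respective solutions.

By (2.2), $\Gamma(P)\le1$ now implies $\Gamma(P')\le1+O(\epsilon)$. Choosing $n=\lceil CK\rceil$ gives $\gamma_{4n,2n}<\log2$. By Theorem 3.1(ii), the error tends to zero for $m=N=\lceil p^{1-1/(3n)}\rceil$. ∎

### B.2 Proof for Section 4.2

*Proof of Proposition 4.4.* The choice of $k$ gives $U_k\to\infty$ and $U_{k+1}\to0$.

For the first assertion, let $m_0=\sqrt p\,(p/N)^{(\ell-2)/2}$, so that $L_\ell=m/m_0$. We have $m_0=o(N)$ because $\ell(1-\alpha)<1$. Theorem 3.1(i) at order $(k,\ell-1)$ gives error at least $1-Cm/m_0-o(1)$. Part (ii) at order $(k,\ell)$ gives error at most $C(m_0/m)^2+o(1)$.

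For the second assertion, take $m=N$ and apply part (i) at order $(k,\lfloor k/2\rfloor)$, using $L_{\lfloor k/2\rfloor+1}\le\sqrt{U_{k+1}}\to0$. ∎

## C The Test Error of Hard Parameter Sharing

Normalize so that $\Sigma_2=I$ and $\sigma=1$, and write $A_i=X_i^\top X_i/p$. With probability $1-o(1)$, the spectra of $A_1,A_2$ lie in a fixed compact subset of $(0,\infty)$.

### C.1 Proof of Lemma 2.1

We have $te(\hat\beta^{\rm STL})=p^{-1}\operatorname{Tr}A_2^{-1}\to1/h$ by the Marchenko–Pastur law, and
$$te(\hat\beta^{\rm MTL})=\frac1p\operatorname{Tr}(A_1+A_2)^{-1}+\|(A_1+A_2)^{-1}A_1d\|^2.$$
We find the limits of these two terms separately. By homogeneity and compactness, we may assume that $\|d\|=1$ and that the profiles converge to $(\mu,\nu)$.

**Variance.** Apply Fact A.1 with $C_1=\Lambda$ and $C_2=I$. Put $u=\alpha_2+s$ and $t=\alpha_1/u$. In the limit, the fixed point equations are
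$$tu+g(t)=\rho_1,\qquad(u-s)(u+1-g(t))=\rho_2u. \tag{C.1}$$
They force $\alpha_i\in[\rho_i-1,\rho_i]$, so their solutions stay in a compact subset of $(0,\infty)^2$ as $s\downarrow0$. At $s=0$ the unique solution is the pair $(t,u)$ of Section 2, and the Jacobian determinant is $u(u+(1+t)g')>0$. Hence the solution is unique and smooth for small $s\ge0$.

Fact A.1 gives $p^{-1}\operatorname{Tr}(A_1+A_2+s)^{-1}\to(1-g(t))/u$. The left side is Lipschitz in $s\ge0$, with a bounded constant, with probability $1-o(1)$. Letting $s\downarrow0$ shows that the variance converges to $V(\mu)/h$.

**Bias.** Define
$$\Phi_p(s)=\min_e\ (e-d)^\top A_1(e-d)+e^\top A_2e+s\|e\|^2.$$
Then $\Phi_p'(s)=\|(A_1+A_2+s)^{-1}A_1d\|^2$. So $\Phi_p'(0)$ is the bias, and $|\Phi_p''|\le C$ on $s\ge0$ with probability $1-o(1)$.

Append the coordinate $x^\top d$ to each source covariate and the coordinate $0$ to each target covariate. Apply Fact A.1 to these vectors. The covariances change by bounded matrices of bounded rank, so the limiting equations are still (C.1). By the Schur complement formula, the last diagonal entry of the resolvent is $1/(s+\Phi_p(s))$. The same formula for $Q$ shows that, for small $s>0$,
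$$\Phi_p(s)\to\Phi(s):=u\int\phi_t\,d\nu.$$
The bound on $\Phi_p''$ then gives $\Phi_p'(0)\to\Phi'(0)$.

Differentiating (C.1) at $s=0$ yields $t\dot u+(u+g')\dot t=0$ and $\dot u-g'\dot t=\rho_2/u$. Thus
$$(\dot u,\dot t)=\frac{\rho_2}{u(u+(1+t)g')}\,(u+g',\,-t).$$
Since $t\,\partial_t\phi_t=\phi_t-\phi_t^2$, we obtain $\Phi'(0)=h^{-1}\int\psi_\mu\,d\nu$. Both limits are bounded away from zero, which gives the multiplicative form of the lemma. ∎

### C.2 Trained Output Heads

The architecture in [1] minimizes $\sum_i\|X_iBW_i-Y_i\|^2$ over $B\in\mathbb R^p$ and scalars $W_1,W_2$. When the shared signal is strong and randomly oriented, its global minimizer agrees asymptotically with the pooled estimator. Theorem 3.1 allows any $\beta_2$, so it covers this regime.

**Lemma C.1.** *In the normalization above, suppose that $\|d\|=O(1)$ and $\beta_2=R_pv$. Assume that $R_p\to\infty$, and that $v$ is uniform on the unit sphere and independent of $d$, the covariates and the noise. Then every global minimizer satisfies $\|BW_2-\hat\beta^{\rm MTL}\|=o_{\mathbb P}(1)$.*

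*Proof.* Let $b_i=BW_i$, and let $\hat\beta_i$ be the least squares estimator of task $i$. Write $\|x\|_A^2=x^\top Ax$. Up to scaling and an additive constant, the objective is $\sum_i\|b_i-\hat\beta_i\|_{A_i}^2$.

Comparison with $b_1=b_2=\beta_2$ gives $\|b_i-\beta_2\|=O_{\mathbb P}(1)$. The vector $\Delta=b_1-b_2$ is thus a multiple of $b_2$ with norm $O_{\mathbb P}(1)$. Its component orthogonal to $v$ has norm $O_{\mathbb P}(1/R_p)$.

Put $H=(A_1^{-1}+A_2^{-1})^{-1}$ and $\hat d=\hat\beta_1-\hat\beta_2$. Completing the square writes the objective as
$$\big\|b_2-\hat\beta^{\rm MTL}+(A_1+A_2)^{-1}A_1\Delta\big\|_{A_1+A_2}^2+\|\Delta-\hat d\|_H^2.$$
Comparison with $b_1=b_2=\hat\beta^{\rm MTL}$ shows that the first term plus $\|\Delta\|_H^2$ is at most $2\Delta^\top H\hat d$. The vector $H\hat d$ has norm $O_{\mathbb P}(1)$ and is independent of $v$. Hence $\Delta^\top H\hat d=O_{\mathbb P}(p^{-1/2}+R_p^{-1})$. Both $\Delta$ and $b_2-\hat\beta^{\rm MTL}$ therefore tend to zero in probability. ∎
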